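# LOWER BOUNDS FOR BANDWIDTH SELECTION WITH GAMMA KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately data can locate the optimal bandwidth of a gamma kernel density estimator on $[0,\infty)$. For densities with $m\ge5$ exponentially decaying derivatives, the minimax relative error for the asymptotically optimal bandwidth has order $n^{-m/(2m+1)}$ for Chen's first estimator and $(\log n/n)^{1/2}$ for the second. For the second we find the exact local constant. No scale equivariant non-negative kernel estimator that is free of boundary bias, and whose mean integrated squared error (MISE) has the usual expansion, allows a better rate. Among gamma kernels with standard deviation proportional to $x^\gamma$, $1/4<\gamma<1$, root-$n$ selection is possible exactly when $3/8<\gamma<1/2$. The results for gamma kernels extend to the exact MISE minimizer when $m$ is large enough ($m\ge7$ for Chen's estimators). Finally, for a continuous square integrable density whose support reaches zero or infinity, Chen's estimators have infinite MISE for every $n\ge2$ when tuned by unrestricted least squares cross-validation.

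*Key words and phrases*: Bandwidth selection, boundary bias, cross-validation, gamma kernels, minimax lower bounds.

## 1. Introduction

This paper concerns the choice of bandwidth for the two gamma kernel density estimators of Chen (2000). Both are non-negative, have no boundary bias, and reach a MISE of order $n^{-4/5}$ at a bandwidth that depends on the unknown density. For symmetric kernels and smooth densities on the line, it is known how well such a bandwidth can be estimated. The relative error cannot be of smaller order than $n^{-1/2}$ (Hall and Marron (1991)), this order is attained (Hall *et al.* (1991)), and the best constant is known (Fan and Marron (1992)). In the presence of a boundary there are plug-in rules for the local linear estimator (Cheng (1997a, 1997b)) and reference rules for gamma-type and beta kernels (Hirukawa and Sakudo (2015), Hallberg Szabadváry (2026)). Ouimet (2026) studies the minimax $L^p$ risk of the first gamma estimator at deterministic bandwidths and raises the problem of data-driven choice. We know of no earlier lower bound for bandwidth selection with asymmetric kernels.

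The variance of Chen's estimators carries a factor $x^{-1/2}$, which makes it small far from the origin. We show that this factor also rules out root-$n$ bandwidth selection, and that no change in the form of the bias removes the obstruction. For densities with $m\ge5$ exponentially decaying derivatives, the main cases are as follows.

| Estimator | Minimax relative error for the asymptotically optimal bandwidth |
|---|---|
| Local linear | $n^{-(m-1)/(2m+1)}$ |
| Chen's first estimator | $n^{-m/(2m+1)}$ |
| Chen's second estimator | $(\log n/n)^{1/2}$ |
| Kernels (2.1) with $3/8<\gamma<1/2$ | $n^{-1/2}$ |

The same factor allows a single close pair of observations to control the cross-validation score. The resulting estimator has infinite MISE.

Several of our tools are borrowed. The lower bounds use the van Trees inequality (Gill and Levit (1995)). A singularity of order $x^{-1/2}$ is known to produce the rate $(\log n/n)^{1/2}$, with a constant depending on smoothness, in Wicksell's problem (Groeneboom and Jongbloed (1995), Golubev and Levit (1998)); our logarithmic perturbation follows that idea. The upper bounds adapt to a boundary the one-step estimation of quadratic functionals, for which see Bickel and Ritov (1988).

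Section 2 defines the estimators and their optimal bandwidths. Lower bounds are proved in Section 3 and attained in Section 4. Section 5 treats the exact MISE minimizer and Section 6 treats cross-validation. Section 7 returns to the data analyzed by Chen.

## 2. Gamma kernel estimators and their optimal bandwidths

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,\infty)$, and let $K_{p,q}$ be the gamma density with shape $p$ and scale $q$. The estimators have the form $\hat f(x)=n^{-1}\sum_iK_{p,q}(X_i)$, where $p$ and $q$ depend on $x$ and on a parameter $b>0$. Put $\rho(s)=1+s^2/4$ for $s<2$ and $\rho(s)=s$ for $s\ge2$. Chen's $\hat f_1$ has $(p,q)=(x/b+1,b)$, and his $\hat f_2$ has $(p,q)=(\rho(x/b),b)$. The latter is the member $\gamma=1/2$ of the family

$$p=\rho(x/b)^{2-2\gamma},\qquad q=b\,\rho(x/b)^{2\gamma-1},\qquad 1/4<\gamma<1. \tag{2.1}$$

For $x\ge2b$ this kernel has mean $x$ and standard deviation $hx^\gamma$, where $h=b^{1-\gamma}$. We call $h$ the bandwidth. For $\hat f_1$ we also set $\gamma=1/2$.

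Fix an integer $m\ge5$ and $L>1$, and define

$$\|g\|_*=\max_{i\le m}\sup_{x\ge0}e^{x/L}|g^{(i)}(x)|,\qquad N_j(g)=\max_{i\le j}\sup_{x\ge0}(1+x)^{j+2}|g^{(i)}(x)|.$$

Let $\mathcal F$ be the set of densities $f\in C^m[0,\infty)$ with $\|f\|_*\le L$. It contains $e^{-x}$. Put

$$A(f)=\int_0^\infty x^{-\gamma}f,\qquad Q(f)=\int_0^\infty x^{4\gamma}(f'')^2+\lambda\int_0^\infty(f')^2, \tag{2.2}$$

with $\lambda=2$ for $\hat f_1$ and $\lambda=0$ otherwise. We write $Q(f,g)$ for the associated bilinear form. The closure of $\mathcal F$ in $N_{m-1}$ is a compact set of densities, and no density is affine. Hence $A$ and $Q$ are bounded away from zero and infinity on $\mathcal F$. The letters $c,C$ denote positive constants that may change from line to line.

Let $Tg(x)=\int K_{p,q}(t)g(t)\,dt$ and $V(g)=\iint K_{p,q}(t)^2g(t)\,dt\,dx$. The MISE is

$$M(b,f)=\int(Tf-f)^2+n^{-1}V(f)-n^{-1}\int(Tf)^2 .$$

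We need Chen's expansions for the whole family, with uniform remainders. Put $\eta=\min\{2,(4\gamma-1)/(1-\gamma)\}$.

**Lemma 1.** *For $\hat f_1$ and for (2.1), and all sufficiently small $h$,*

$$\int(Tg_1-g_1)(Tg_2-g_2)=\tfrac14h^4Q(g_1,g_2)+O\{h^{4+\eta}N_4(g_1)N_4(g_2)\}, \tag{2.3}$$

$$V(g)=\frac{A(g)}{2\sqrt\pi\,h}+O\{|g(0)|+hN_4(g)\}. \tag{2.4}$$

*Proof.* Take $N_4(g)=1$ and let $Y$ have density $K_{p,q}$. Then $E(1+Y)^{-12}\le C(1+x)^{-12}$. This is trivial for $x\le1$, and for $x>1$ it follows from $p\ge h^{-2}$ and the formula for $EY^{-12}$. By the Cauchy–Schwarz inequality, an expected Taylor remainder of order $j\le4$ is therefore at most $C(1+x)^{-6}\{E(Y-x)^{2j}\}^{1/2}$.

For (2.1) and $x\ge2b$, the first three moments of $Y-x$ are $0$, $h^2x^{2\gamma}$ and $2h^4x^{4\gamma-1}$, and the eighth is $O(h^8x^{8\gamma})$. Thus

$$Tg(x)-g(x)=\tfrac12h^2x^{2\gamma}g''(x)+O\{h^4(1+x)^{-2}\}.$$

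For $x<2b$ both $Tg-g$ and $h^2x^{2\gamma}g''$ are $O(b)$. The error in (2.3) is therefore $O(h^6+b^3)=O(h^{4+\eta})$.

For $\hat f_1$ the corresponding moments are $b$, $bx+2b^2$, $O\{b^2(x+b)\}$ and $O\{b^4(x+b)^4\}$. The leading term becomes $\frac12h^2(2g'+xg'')$, with the same remainder. Integration by parts gives $\int(2g'+xg'')^2=Q(g)$, which proves (2.3).

Next, $K_{p,q}^2=q^{-1}\beta(p)K_{2p-1,q/2}$ with $\beta(p)=\Gamma(p-\frac12)/\{2\sqrt\pi\,\Gamma(p)\}$. Let $Y'$ have density $K_{2p-1,q/2}$; the remainder bound above applies to it too. For $x\ge2b$ we have $|EY'-x|=\frac12h^2x^{2\gamma-1}$ and $E(Y'-x)^4=O(h^4x^{4\gamma})$. Stirling's and Taylor's formulas give

$$\frac{\beta(p)}q=\frac{1+O(h^2x^{2\gamma-2})}{2\sqrt\pi\,hx^\gamma},\qquad Eg(Y')=g(x)+O\{h^2x^{2\gamma-1}(1+x)^{-5}\}.$$

Since $|g(x)|\le|g(0)|+Cx(1+x)^{-6}$, the errors integrate over $[2b,\infty)$ to $O(|g(0)|+h)$. The interval $[0,2b]$ contributes $O(|g(0)|+b)$ to both $V(g)$ and $A(g)/h$. This proves (2.4). ∎

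Uniformly on $\mathcal F$ we obtain

$$M(b,f)=\tfrac14h^4Q(f)+\frac{A(f)}{2\sqrt\pi\,nh}+O(h^{4+\eta}+n^{-1}). \tag{2.5}$$

The two leading terms are minimized at

$$h^*(f)=\left\{\frac{A(f)}{2\sqrt\pi\,nQ(f)}\right\}^{1/5}. \tag{2.6}$$

For $\hat f_2$, the square of $h^*$ is Chen's $b_2^*$. For $\hat f_1$ we follow his bias formula (2.2); his (4.2) prints $xf'$ in place of $f'$.

Theorems 1 and 3 below depend only on (2.2) and (2.6), and hold for every $\gamma\in[0,1)$. When $\gamma=0$, (2.6) is a known multiple of the asymptotically optimal bandwidth of the local linear estimator (Jones (1993), Cheng (1997a)).

A *selector* $\hat h$ is any function of the sample. For $\mathcal U\subset\mathcal F$ put

$$\mathcal R_n(\mathcal U)=\inf_{\hat h}\sup_{f\in\mathcal U}E_f\{\hat h/h^*(f)-1\}^2.$$

Let $\sigma=\min(\frac12-\gamma,\,4\gamma-\frac32)$, except that $\sigma=-\frac12$ for $\hat f_1$. Define

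$$\delta=n^{-1/(2m+1)},\qquad r_n^2=\begin{cases}1/n&\text{if }\sigma>0,\\ (\log n)/n&\text{if }\sigma=0,\\ \delta^{2\sigma}/n&\text{if }\sigma<0.\end{cases}$$

When $\sigma\ge0$, that is, for (2.1) with $3/8\le\gamma\le1/2$, put

$$\psi_f(x)=\frac{x^{-\gamma}}{A(f)}-\frac{2\{x^{4\gamma}f''(x)\}''}{Q(f)} .$$

Then $|\psi_f(x)|\le C(1+x^{\sigma-1/2})$, and integration by parts gives $E_f\psi_f(X)=-1$. When $\sigma=0$,

$$\psi_f(x)=c_fx^{-1/2}+O(x^{-3/8})\quad\text{on }(0,2], \tag{2.7}$$

where $c_f=1/A(f)$ for $\gamma=1/2$ and $c_f=-3f''(0)/\{2Q(f)\}$ for $\gamma=3/8$. The sharp constant will be

$$B(f)=\frac{\operatorname{Var}_f\psi_f(X)}{25}\quad\text{if }\sigma>0,\qquad B(f)=\frac{c_f^2\,f(0)}{25(2m+1)}\quad\text{if }\sigma=0.$$

Finally, fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and zero on $[2,\infty)$, and let $\omega(x)=1-\chi(x/\delta)$.

## 3. Lower bounds

**Theorem 1.** *Let $f\in\mathcal F$ with $\|f\|_*<L$, and let $\mathcal U$ be any $\|\cdot\|_*$-neighbourhood of $f$ in $\mathcal F$.*

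(i) *If $\sigma\ge0$, then $\liminf r_n^{-2}\mathcal R_n(\mathcal U)\ge B(f)$.*

(ii) *If $\sigma<0$, assume $f(0)>0$. Assume also $f''(0)\ne0$ when $\gamma<3/8$, and $f'(0)\ne0$ in the case of $\hat f_1$. Then $\liminf r_n^{-2}\mathcal R_n(\mathcal U)>0$.*

*Proof.* We first derive a bound along a path $f+tg$, $|t|\le\tau$, where $g$ and $\tau$ may depend on $n$ and $\int g=0$. The derivative of $\log h^*$ at $t=0$ is

$$d=\frac15\left\{\frac{A(g)}{A(f)}-\frac{2Q(f,g)}{Q(f)}\right\}.$$

Suppose that, for a sufficiently small constant $c_0$ and with $0/0=0$,

$$|\tau g^{(j)}(x)|\le c_0\delta^{m-j}e^{-x/L}\quad(0\le j\le m),\qquad \sup|\tau g/f|\to0, \tag{3.1}$$

$$A(g)=O(|d|),\qquad \tau|d|\ge cn^{-1/2}. \tag{3.2}$$

By (3.1) the path eventually lies in $\mathcal U$, and its Fisher information is $\{1+o(1)\}\int g^2/f$. Also $A(f+tg)\to A(f)$ and $Q(f+tg)\to Q(f)$ uniformly in $t$. Since $m\ge5$,

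$$Q(\tau g)\le CN_2(\tau g)^2=O(\delta^{2m-4})=o(n^{-1/2}).$$

Hence (3.2) gives $\tau Q(g)=o(|d|)$ and $Q(f,g)=O(|d|)$. It follows that $\theta(t)=h^*(f+tg)/h^*(f)$ satisfies $\theta(t)\to1$ and $\theta'(t)=\{1+o(1)\}d$, uniformly in $t$.

The van Trees inequality bounds the Bayes quadratic risk for $\theta(t)$ from below by the squared prior mean of $\theta'$, divided by the sum of the mean Fisher information of the sample and the information of the prior. The prior density $\tau^{-1}\cos^2\{\pi t/(2\tau)\}$ has information $\pi^2/\tau^2$. Therefore

$$\inf_{\hat h}\sup_{|t|\le\tau}E_{f+tg}\left\{\frac{\hat h}{h^*(f+tg)}-1\right\}^2\ge\frac{\{1+o(1)\}\,d^2}{n\int g^2/f+\pi^2/\tau^2}. \tag{3.3}$$

We use $g=f(u-\bar u)$ with $\bar u=E_fu(X)$, so that $\int g^2/f=\operatorname{Var}_fu$. By Leibniz's rule, (3.1) holds if $\tau\sup|u^{(j)}|$ is at most a small multiple of $\delta^{m-j}$ for each $j\le m$. This is true of all three choices below, because $n^{-1/2}=\delta^{m+1/2}$. If $\sigma\ge0$ and $u$ has compact support in $(0,\infty)$, integration by parts gives

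$$5d=E_f(\psi_fu)+\bar u=\operatorname{Cov}_f(\psi_f,u).$$

*The case $\sigma>0$.* We may assume $B(f)>0$. Take a fixed $u\in C_c^\infty(0,\infty)$ with $d\ne0$, and $\tau=n^{-1/2}\log n$. Then (3.2) holds, and the right side of (3.3) is asymptotic to $\operatorname{Cov}_f(\psi_f,u)^2/(25n\operatorname{Var}_fu)$. Letting $u\to\psi_f$ in $L^2(f)$ proves the claim.

*The case $\sigma=0$.* Again assume $B(f)>0$, and take

$$u(x)=x^{-1/2}\omega(x)\chi(x),\qquad \tau=n^{-1/2}(\log n)^{-1/4}. \tag{3.4}$$

By (2.7),

$$\operatorname{Var}_fu=f(0)\log(1/\delta)+O(1),\qquad 5d=c_ff(0)\log(1/\delta)+O(1).$$

Also $A(g)=O(\log n)$, so (3.2) holds. As $\tau^{-2}=o(n\log n)$, the right side of (3.3) is asymptotic to $B(f)(\log n)/n$.

*The case $\sigma<0$.* Let $\varphi(s)=(1-s)_+^{m+1}$, $u(x)=\delta^{-1/2}\varphi(x/\delta)$ and $\tau=cn^{-1/2}$ with $c$ small. Then $\bar u=O(\delta^{1/2})$ and $\operatorname{Var}_fu=O(1)$. Substituting $x=\delta s$ gives, up to terms $O(\delta^{1/2})$,

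$$\begin{aligned}A(g)&=\delta^{1/2-\gamma}\Big\{f(0)\int s^{-\gamma}\varphi+o(1)\Big\},\\ \int x^{4\gamma}f''g''&=\delta^{4\gamma-3/2}\Big\{f(0)f''(0)\int s^{4\gamma}\varphi''+o(1)\Big\},\\ \int f'g'&=\delta^{-1/2}\{-f(0)f'(0)+o(1)\}.\end{aligned}$$

The two integrals involving $\varphi$ are positive. The first line dominates $d$ when $\gamma>1/2$, the second when $\gamma<3/8$, and the third for $\hat f_1$. In each case the other terms of $d$ are bounded. So $|d|\asymp\delta^\sigma$, (3.2) holds, and (3.3) is at least $c\delta^{2\sigma}/n$. ∎

One might hope to recover the root-$n$ rate with a different kernel, whose bias functional cancels the singularity of $A$. The next result excludes this for scale equivariant kernels without boundary bias. The kernels need not be gamma densities.

**Theorem 2.** *Let the kernel at $x$ be the density of $bZ_{x/b}$, where $Z_s$, $s\ge0$, are positive random variables. Suppose that, with $h=b^{1-\gamma}$ for some $\gamma\in[0,1)$:*

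(a) *the leading terms of the MISE are $\frac14h^4Q(f)+c(nh)^{-1}\int x^{-\gamma}f$, where $Q$ is any positive definite quadratic form with $Q(g)\le CN_2(g)^2$;*

(b) *the bias at $x=0$ is $O(h^2)$ when $f(x)=e^{-x}$.*

*If $h^*$ minimizes the leading terms, then $\liminf(n/\log n)\mathcal R_n(\mathcal F)>0$.*

*Proof.* The absolute bias in (b) is $1-Ee^{-bZ_0}$, which is at least $cb$ for $b\le1$. Thus $b=O(b^{2-2\gamma})$, which forces $\gamma\ge1/2$. By (a), $h^*$ is a constant multiple of (2.6), and the derivation of (3.3) remains valid.

Let $f_0(x)=e^{-x}$ and $f_1(x)=\kappa e^{-\kappa x}$ with $1/L<\kappa<1$. These two densities and their average have $\|\cdot\|_*\le1$ and are at least $\kappa e^{-x}$. Take $u,\tau$ from (3.4) and put $g=f_0(u-E_{f_0}u)$. At each of the three densities, (3.1) holds and $\int g^2/f=O(\log n)$. Moreover $A(g)\ge c\log n$, since $\gamma\ge1/2$.

Write the derivative at $f$ as

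$$5d(f)=\frac{A(g)}{Q(f)}\left\{\frac{Q(f)}{A(f)}-\frac{2Q(f,g)}{A(g)}\right\}.$$

The last fraction is linear in $f$, but $Q(f)/A(f)$ is not. Indeed, apply the strict convexity of $Q$ to the distinct functions $f_i/A(f_i)$, with weights proportional to $A(f_i)$. This gives

$$\frac{Q\{(f_0+f_1)/2\}}{A\{(f_0+f_1)/2\}}<\frac12\left\{\frac{Q(f_0)}{A(f_0)}+\frac{Q(f_1)}{A(f_1)}\right\},$$

with a gap that does not depend on $n$. For each $n$, therefore, $|d(f)|\ge cA(g)\ge c\log n$ at one of the three densities. There (3.2) holds, and (3.3) is at least $c(\log n)/n$. ∎

## 4. A selector that attains the bounds

**Theorem 3.** *There is a selector $\hat h$, depending on $m$ and $L$, such that $E_f\{\hat h/h^*(f)-1\}^2=O(r_n^2)$ uniformly on $\mathcal F$. If $\sigma\ge0$, this risk equals $\{B(f)+o(1)\}r_n^2$ uniformly on $\mathcal F$.*

*Proof.* All bounds below are uniform on $\mathcal F$. Split the sample into two halves.

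*A pilot estimator.* Choose $W\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,m-1$. Let $\tilde f(x)$ be $\chi(x/\log^2n)$ times the average of $\delta^{-1}W\{(X_i-x)/\delta\}$ over the first half. Put $e=\tilde f-f$. The kernel looks only to the right of $x$, so Taylor's formula applies up to the origin. Together with Rosenthal's inequality, it gives for every $k\ge2$

$$\sup_{x\ge0}\{E|e^{(j)}(x)|^k\}^{1/k}\le C\{\delta^{m-j}+(n\delta^{2j+1})^{-1/2}\}\le C\delta^{m-j},\qquad j\le m. \tag{4.1}$$

The part of $f$ beyond $\log^2n$ is smaller than every power of $n^{-1}$ in each $N_j$, $j\le m$.

On an interval $I$ of length $\delta$ we have $\sup_I|e^{(j)}|\le\delta^{-1}\int_I|e^{(j)}|+\int_I|e^{(j+1)}|$. Cover $[0,2\log^2n]$ by such intervals, sum the $k$th moments, and take $k$ large. For every $\nu>0$ and every $k$ this yields

$$\{EN_j(e)^k\}^{1/k}\le Cn^\nu\delta^{m-j},\qquad j\le m-1. \tag{4.2}$$

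*Correction away from the origin.* Put

$$v=\omega x^{-\gamma},\qquad w_g=2(\omega x^{4\gamma}g'')''-2\lambda(\omega g')'.$$

Let $P'$ be the empirical measure of the second half and $P$ the law of $X_1$. Define

$$\hat A=A(\tilde f)+P'v-\int v\tilde f,\qquad \hat Q=Q(\tilde f)+P'w_{\tilde f}-\int w_{\tilde f}\tilde f.$$

Since $\omega$ vanishes near zero, integration by parts gives the identities

$$\hat A-A(f)=(P'-P)v+\int(1-\omega)x^{-\gamma}e,$$

$$\hat Q-Q(f)=(P'-P)(w_f+w_e)+2\int(1-\omega)(x^{4\gamma}\tilde f''e''+\lambda\tilde f'e')-Q(e).$$

We bound the terms in $L^4$ of the sample. By (4.1) and the Minkowski and Cauchy–Schwarz inequalities, the two integrals are

$$O(\delta^{m+1-\gamma}+\delta^{m-1+4\gamma}+\lambda\delta^m)=O(\delta^\sigma n^{-1/2}).$$

This is $O(r_n)$ in all cases and $o(r_n)$ when $\sigma\ge0$. By (4.2), $Q(e)=O(n^{2\nu}\delta^{2m-4})=o(n^{-1/2})$ for small $\nu$.

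Let $\Phi(x)=(1+x^{\sigma-1/2})1\{x\ge\delta\}$. Then $|v|\le C\Phi$ and $|w_g|\le CN_4(g)\Phi$. Also $P\Phi^2\le Cnr_n^2$ and $\sup\Phi^2\le Cn^2r_n^2$. The fourth moment formula for a sample mean now shows that $(P'-P)v$ and $(P'-P)w_f$ are $O(r_n)$. Conditioning on the first half and using (4.2) with $j=4$ shows that $(P'-P)w_e=o(r_n)$.

*The selector.* Exchange the halves and average the two versions of $(\hat A,\hat Q)$, weighting each by the size of the half used in $P'$. Truncate the averages to a compact subinterval of $(0,\infty)$ whose interior contains the closures of $A(\mathcal F)$ and $Q(\mathcal F)$. Insert the results in (2.6) to obtain $\hat h$.

The ratio $\hat h/h^*$ is bounded. It differs from its linearization by at most a constant times the squared errors of the averages, and hence by $O(r_n^2)$ in $L^2$. With $P_n$ the empirical measure of the whole sample,

$$\frac{\hat h}{h^*(f)}-1=\frac15(P_n-P)\left\{\frac v{A(f)}-\frac{w_f}{Q(f)}\right\}+\xi_n .$$

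In $L^2$, $\xi_n$ is $O(r_n)$ in all cases and $o(r_n)$ when $\sigma\ge0$. This proves the first claim.

If $\sigma\ge0$, the function in braces equals $\psi_f$ on $[2\delta,\infty)$ and is bounded by $C\Phi$. When $\sigma>0$ its variance tends to $\operatorname{Var}_f\psi_f$. When $\sigma=0$ its variance is $c_f^2f(0)\log(1/\delta)+O(1)$, by (2.7). This proves the second claim. ∎

The density $e^{-x}$ satisfies the conditions of Theorem 1(ii). It also has $B(f)>0$; for $\sigma>0$ this is because $\psi_f$ has mean $-1$ and tends to zero at infinity. Hence $\mathcal R_n(\mathcal F)\asymp r_n^2$ in every case, and root-$n$ selection is possible exactly when $3/8<\gamma<1/2$.

Since $B$ is continuous in $\|\cdot\|_*$, the constants in Theorems 1 and 3 agree as $\mathcal U$ shrinks to $f$. For $\hat f_2$ with $f(0)>0$, the local minimax risk is thus

$$\frac{f(0)}{25(2m+1)\{\int_0^\infty x^{-1/2}f(x)\,dx\}^2}\cdot\frac{\log n}n .$$

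For $b_2^*=(h^*)^2$ the same proofs give four times this value. In particular, $\hat f_2$ has the best selection rate among the estimators covered by Theorem 2.

One choice in the root-$n$ range is $\gamma=2/5$. Its kernel at the origin is exponential with mean $b\asymp n^{-1/3}$, so the bias there is $bf'(0)+O(b^2)$ and the variance is $O\{(nb)^{-1}\}$. As Theorem 2 requires, this bias can exceed the interior order $n^{-2/5}$. Nevertheless the mean squared error at the origin is $O(n^{-2/3})$, whereas that of $\hat f_2$ has order $n^{-3/5}$ when $f(0)>0$.

## 5. The exact MISE minimizer

The preceding results do not come from dropping the remainder in (2.5).

**Theorem 4.** *Consider $\hat f_1$ or an estimator (2.1), and assume $2m+1>55/(2\eta)$. For $\hat f_1$ and $\hat f_2$ this means $m\ge7$. For all large $n$ and every $f\in\mathcal F$, the MISE has a unique minimizer $h_0(f)$ in $(0,\infty)$. Theorems 1 and 3 hold with $h_0$ in place of $h^*$.*

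*Proof.* We locate the minimizers, show that $h_0/h^*$ depends only weakly on $f$, and then transfer the bounds. Note that $\eta\le2$, so $m\ge7$.

*Location.* For any $b_1>0$, the integrated squared bias is bounded away from zero on $b\ge b_1$, $f\in\mathcal F$. Otherwise, pass to a subsequence along which $f$ converges uniformly to a density $f_\infty$ and $b$ converges in $[b_1,\infty]$.

If the limit of $b$ is finite, Fatou's lemma and continuity give $Tf_\infty=f_\infty$. This fails at a maximum of $f_\infty$, because the kernel is positive on $(0,\infty)$. If $b\to\infty$, then $K_{p,q}\le1/q\to0$ for fixed $x$, which gives $f_\infty=0$. Both are contradictions. It now follows from (2.5) that minimizers exist for large $n$ and satisfy $h_0\asymp n^{-1/5}$, uniformly on $\mathcal F$.

*Dependence on $f$.* Put $Df=xf'$ and $g=f+2Df$. Substitute $x=bs$ in the three terms of $M$ and differentiate under the integral. The weight bound in the proof of Lemma 1 justifies this for small $b$, and we get

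$$b\,\partial_bM=\int(Tf-f)(Tg-g)+n^{-1}V(Df)-n^{-1}\int Tf\,Tg .$$

For any function $f$ with $N_5(f)<\infty$, we have $N_4(Df)\le CN_5(f)$ and $Df(0)=0$. Integration by parts gives

$$Q(f,g)=4(1-\gamma)Q(f),\qquad A(Df)=-(1-\gamma)A(f),\qquad \int fg=0.$$

Put $\varepsilon_n=n^{-\eta/5}$. For $h\asymp n^{-1/5}$, Lemma 1 therefore yields

$$h\,\partial_hM=h^4Q(f)-\frac{A(f)}{2\sqrt\pi\,nh}+J(b,f), \tag{5.1}$$

where $J(b,\cdot)$ is the sum of a linear and a quadratic form, each of norm $O(\varepsilon_nh^4)$ with respect to $N_5$.

Write $f_\kappa(x)=\kappa f(\kappa x)$. Then $M(\kappa b,f)=\kappa^{-1}M(b,f_\kappa)$. The two leading terms of (5.1) obey the same identity, and hence so does $J$. For $f\in\mathcal F$ and $\kappa$ in a compact subset of $(0,\infty)$, we have $N_5(f_\kappa-f)\le C|\log\kappa|$. Consequently $\zeta(b,f)=J(b,f)/\{h^4Q(f)\}$ is $O(\varepsilon_n)$ and satisfies

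$$|\zeta(b,f)-\zeta(\bar b,\bar f)|\le C\varepsilon_n\{N_5(f-\bar f)+|\log(b/\bar b)|\}$$

for $f,\bar f\in\mathcal F$ and bandwidths of order $n^{-1/5}$.

At a minimizer, (5.1) says that $(h^*/h_0)^5=1+\zeta$. Let $\ell(f)=\log\{h_0(f)/h^*(f)\}$, for any choice of minimizer. Since $\log h^*$ is Lipschitz in $N_5$ on $\mathcal F$,

$$|\ell(f)-\ell(\bar f)|\le C\varepsilon_n\{N_5(f-\bar f)+|\ell(f)-\ell(\bar f)|\}.$$

For large $n$ the last term can be absorbed, so

$$|\ell(f)-\ell(\bar f)|\le C\varepsilon_nN_5(f-\bar f). \tag{5.2}$$

Applied to two minimizers for the same density, this proves uniqueness.

*Transfer.* The assumption on $m$ says that $n^\nu\varepsilon_n\delta^{m-5}=o(n^{-1/2})$ for some $\nu>0$. By (3.1) and (5.2), $\ell(f+tg)=\ell(f)+o(n^{-1/2})$ along each path used in Theorem 1. Given a selector $\hat h$ for $h_0$, apply (3.3) to $\hat h\exp\{-\ell(f)\}$. This gives the same lower bounds.

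For the upper bounds, take a finite $n^{-1}$-net of $\mathcal F$ in $N_5$, and let $\check f$ be its element nearest to $\tilde f$. Then $N_5(\check f-f)\le2N_5(e)+n^{-1}$. By (4.2) and (5.2), $\ell(\check f)-\ell(f)=o(n^{-1/2})$ in $L^2$. Let $\hat h$ be the selector of Theorem 3. Both $\ell$ and $\hat h/h^*$ are bounded, so $\hat h\exp\{\ell(\check f)\}$ has the required risk for $h_0$. ∎

## 6. Least squares cross-validation

Write $K_b(x,t)$ for the kernel of $\hat f_1$ or $\hat f_2$ at $x$. The least squares cross-validation score is

$$CV(b)=\int\hat f^2-\frac2{n(n-1)}\sum_{i\ne j}K_b(X_i,X_j).$$

For a fixed kernel this score is known to break down when the data contain many ties (Silverman (1986), Chiu (1991)). With gamma kernels, one near tie can be enough at any sample size.

**Theorem 5.** *Let $f$ be a continuous square integrable density on $[0,\infty)$ whose support contains zero or is unbounded, and let $n\ge2$. Let $\hat b$ be a measurable selector that minimizes $CV$ over $(0,\infty)$ whenever the minimum is attained. Then, for either of Chen's estimators computed at $\hat b$,*

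$$E\int(\hat f-f)^2=\infty .$$

*Proof.* Both kernels have shape $r+1$, with $r\ge0$ and $|r-x/b|\le1$. With $s=t/b$,

$$K_b(x,t)=\frac{r^re^{-r}}{b\,\Gamma(r+1)}\exp[-\{r\log(r/s)-r+s\}].$$

Stirling's formula and the inequality $r\log(r/s)-r+s\ge(\sqrt r-\sqrt s)^2$ give

$$K_b(x,t)\le C\{b(x+b)\}^{-1/2}\exp\{-(\sqrt x-\sqrt t)^2/(2b)\}. \tag{6.1}$$

If $b\to0$, $t\to y>0$ and $(x-t)/\sqrt b\to z$, then

$$\sqrt b\,K_b(x,t)\to\frac{e^{-z^2/(2y)}}{\sqrt{2\pi y}},\qquad \sqrt b\int K_b(x',t)^2dx'\to\frac1{\sqrt{4\pi y}}. \tag{6.2}$$

The first limit again follows from Stirling's formula. For the second, (6.1) gives dominated convergence on $x'\ge t/2$ in the variable $(\sqrt{x'}-\sqrt t)/\sqrt b$, and makes the remaining part exponentially small.

Condition on $X_1=y$ and on $X_3,\dots,X_n$. By the assumption on the support, with positive probability these values are distinct and positive, $f(y)>0$, and

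$$\sum_{i\ge3}(y/X_i)^{1/4}\le\tfrac13 .$$

Fix such values; the constants below may depend on them. Let $X_2=y+\Delta$ with $\Delta\downarrow0$, and take $b=(\Delta/z)^2$ for a fixed $z>0$. Bound $\int\hat f^2$ by the triangle inequality in $L^2$, and keep only the terms $(1,2)$ and $(2,1)$ of the double sum. Then (6.2) gives

$$\limsup_{\Delta\downarrow0}\sqrt b\,CV(b)\le\frac{(7/3)^2-4\sqrt2\,e^{-z^2/(2y)}}{n^2\sqrt{4\pi y}} .$$

Since $49/9<4\sqrt2$, this is negative for small $z$. Hence $\inf_bCV(b)\le-c/\Delta$ for all small $\Delta$.

On the other hand, (6.1) gives $CV(b)\ge-C/\sqrt b$ for every $b$. For fixed small $\Delta$, the score is continuous and tends to $+\infty$ as $b\to0$. Its minimum is therefore attained, and $\hat b^{1/2}\le C\Delta$. By (6.2),

$$\int\hat f^2\ge n^{-2}\int K_{\hat b}(x,y)^2dx\ge c/\Delta .$$

So $\int(\hat f-f)^2\ge c/\Delta$ for small $\Delta$. The function $f(y+\Delta)/\Delta$ is not integrable at zero. The conditional expectation is thus infinite on an event of positive probability. ∎

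This does not happen with the fixed Gaussian kernel $\phi$ when $f$ is bounded and $n\ge7$. Let $S$ be the second smallest of the distances $|X_i-X_j|$, $i<j$. For $h\le S/R$, the usual score on the line is at least

$$\frac1{nh}\left\{\frac1{2\sqrt\pi}-\frac{4\phi(0)}{n-1}-2n\phi(R)\right\},$$

which is positive for a large $R$ depending on $n$. The score is negative for large $h$, so its minimizer exceeds $S/R$. The integrated squared error is then at most $C(1+1/S)$. This has finite mean, because $P(S<s)=O(s^2)$.

Theorem 5 concerns the global minimizer. It does not apply to a search that keeps $b$ above a deterministic positive bound.

## 7. An example

The mechanism of Theorem 5 is present in the suicide study data of Silverman (1986), to which Chen applied cross-validation. Suppose a data set takes the distinct positive values $y$ with multiplicities $k_y$. By (6.1) and (6.2),

$$\lim_{b\to0}\sqrt b\,CV(b)=\frac1{2\sqrt\pi\,n^2}\sum_yy^{-1/2}\left\{k_y^2-\frac{2\sqrt2\,n}{n-1}k_y(k_y-1)\right\}.$$

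The 86 observations consist of 54 untied values, 13 pairs and two triples. The untied values contribute about $6.5$ to the sum. The triple at $y=1$ alone contributes about $-8.2$, and every other tie contributes a negative amount. Thus $CV(b)\to-\infty$ as $b\to0$ for both gamma estimators. The bandwidths $19.4$ and $27.7$, which Chen found on a grid, are not global minimizers.

For the fixed Gaussian kernel the same formula holds with $h$ in place of $\sqrt b$ and without the weights $y^{-1/2}$. The sum is then about $+15$, and the score tends to $+\infty$. On these data it is the weight $y^{-1/2}$ that causes the breakdown.
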